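# Sampled Spectral Points Match the Best $Q$-Component Spectral Mixture Kernel up to Logarithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mixture (SM) kernel models the spectral density by $Q$ Gaussians with diagonal covariance. It can be trained cheaply by replacing each Gaussian with a few sampled spectral points. We determine what such a kernel can learn and how much the sampling costs. We assume fixed dimension, $N$ uniform inputs on a cube, Gaussian noise, a bounded target and polynomially bounded hyperparameters, and we ignore powers of $\log N$.

For every target, maximizing a constrained and penalized version of the sampling-based evidence lower bound is as accurate as exact regression with the best $Q$-component kernel. It uses at most $N$ times that error in spectral points. No training method has smaller in-sample error, apart from an additive $Q/N$. Up to boundary effects and a mild tail condition, this error equals the cost of covering the target's Fourier transform by $Q$ axis-parallel boxes. A polynomial-time initialization with $O(Q\log N)$ components attains it in the interior of the cube. For $\beta$-smooth ridge functions whose direction involves $d$ coordinates, the resulting rate is $(Q^{d-1}N)^{-2\beta/(2\beta+d)}$ for $Q\le N^{1/(2\beta+1)}$.

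## 1. Introduction

Gaussian process (GP) regression is only as good as its kernel. A stationary kernel is determined by its spectral measure $p$ through

$$k(x-x')=\int e^{2\pi i\,s\cdot(x-x')}\,p(ds),\tag{1}$$

so a kernel can be learned by learning $p$. Wilson & Adams (2013) take $p$ to be a mixture of $Q$ Gaussians. The resulting SM kernel can approximate any stationary kernel as $Q$ grows, but exact training is expensive and may overfit.

Jung, Song & Park (2022) address both problems with sampling-based variational sparse spectrum inference (SVSS). They draw $M$ spectral points from the components, allocate them by a weighted rule, and maximize an evidence lower bound (ELBO). They then predict with either the sampled or the exact kernel. Their analysis bounds the error in the kernel matrix and in the log marginal likelihood.

This leaves open the questions that motivate the method. Does training with $M\ll N$ spectral points predict as well as exact training could? How large must $M$ be? What is gained by increasing $Q$?

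We answer them for each target separately. Our benchmark is the error $O_Q$ of exact GP regression with the best $Q$-component kernel, chosen with knowledge of the target. Under the assumptions of Section 2, and up to powers of $\log N$, we prove the following.

- **Scalability.** SVSS, with a floor on the allocation and a penalty on $M$, attains $O_Q$ with at most $NO_Q$ spectral points. This holds for both ways of predicting (Theorem 3.2).
- **Optimality.** No data-dependent choice of a $Q$-component kernel has in-sample error below $O_Q$, apart from an additive $Q/N$ (Theorem 3.3).
- **Capacity.** $O_Q$ is bounded above and below by a box-covering problem on the frequency domain. The bounds match for targets supported inside the cube whose Fourier transform satisfies a mild tail condition (Theorem 3.4).
- **Tractability.** For targets supported inside the cube, a polynomial-time initialization with $O(Q\log N)$ components attains $O_Q$. So does every parameter with a larger objective. Other targets are handled in the interior by tapering (Theorem 3.5).

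The proofs do not approximate the oracle's kernel matrix. They show that the oracle owes its accuracy to at most $Q$ boxes of frequencies, and that points sampled from one Gaussian per box reproduce all frequencies in those boxes.

## 2. Preliminaries

**Regression model.** Let $\Omega=[0,1]^D$. We observe $y_n=f(x_n)+\varepsilon_n$ for $n\le N$. The inputs are i.i.d. uniform on $\Omega$, the noise is i.i.d. $\mathcal N(0,1)$ and independent of them, and $|f|\le1$. Write $Y=(y_n)$ and $\|g\|_N^2=N^{-1}\sum_n|g(x_n)|^2$. The $L^2$ norm is $\|\cdot\|_2$. Inside matrix expressions and Euclidean norms $\|\cdot\|$, a function stands for its vector of values at the inputs. The Fourier transform is $\widehat g(s)=\int g(x)e^{-2\pi is\cdot x}dx$.

**Conventions.** Fix $b\ge2$, and put $B=N^b$ and $L=\log N$. Fix a nonzero window $\chi:\mathbb R^D\to[0,1]$, compactly supported in $(0,1)^D$, with $|\widehat\chi(s)|\le Ce^{-c\sqrt{|s|}}$. Such a window can equal one on any given compact subset of the open cube.

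Constants $c,C$ depend on $D,b,\chi$ and on any other quantity described as fixed. We write $u\lesssim u'$ for $u\le Cu'$, and $u\lessapprox u'$ for $u\le L^Cu'$. The sample size is large and $1\le Q\le N$ may depend on it. "With high probability" means with probability tending to one, uniformly in $f$ and $Q$.

**Spectral Mixture (SM) Kernel.** The SM spectral measure is

$$p=\sum_q\frac{w_q}{2}\Big(\mathcal N(\mu_q,\mathrm{diag}\,\sigma_q^2)+\mathcal N(-\mu_q,\mathrm{diag}\,\sigma_q^2)\Big).\tag{2}$$

With model noise variance $\tau^2$, the posterior mean depends only on $p/\tau^2$. We therefore describe a predictor by this normalized measure. For a normalized $p$ with Gram matrix $K$, the posterior mean $f_p$ takes the values $AY$ at the inputs, where $A=K(I+K)^{-1}$.

Let $\mathcal S_Q$ be the set of measures (2) with at most $Q$ components, $\sum_qw_q\le B$, and $|\mu_{ql}|,\sigma_{ql}\le B$. The *oracle error* is

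$$O_Q=\frac1N+\inf_{p\in\mathcal S_Q}\mathrm E_\varepsilon\|f_p-f\|_N^2=\frac1N\inf_{p\in\mathcal S_Q}\Big(1+\|(I-A)f\|^2+\operatorname{tr}A^2\Big).\tag{3}$$

It depends on the inputs but not on the noise.

**Sampling-Based Variational Inference.** SVSS draws $m_q$ independent points $s_{q,i}\sim\mathcal N(\mu_q,\mathrm{diag}\,\sigma_q^2)$ and uses the kernel

$$\sum_q\frac{w_q}{m_q}\sum_{i\le m_q}\cos\big(2\pi s_{q,i}\cdot(x-x')\big),$$

whose Gram matrix we call $K_{\mathbf s}$. Given a budget $M'$, the weighted rule of Jung et al. takes $m_q$ to be the integer nearest to $\max\{1,M'a_q\}$, where $\sum_qa_q=1$ and

$$a_q\propto w_q\sqrt{G_q},\qquad G_q=\sum_{n<n'}2\operatorname{Var}\cos\big(2\pi s_{q,1}\cdot(x_n-x_{n'})\big).\tag{4}$$

## 3. Methodology

### 3.1. Approximate Inference Matches the Oracle

**Training objective.** A parameter $\theta$ consists of the components, the noise variance and the budget. Let $\Theta_Q$ contain the parameters with at most $Q$ components that satisfy

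$$0<w_q\le B^6,\qquad|\mu_{ql}|\le B^2,\qquad0<\sigma_{ql}\le B^2,\qquad B^{-1}\le\tau^2\le B,$$

$$m_q\ge\prod_{l\le D}\max\{1,\sigma_{ql}\},\qquad M:=\sum_qm_q\le N/L^{4D+6}.\tag{5}$$

The floor in (5) gives each component at least one point per unit of frequency volume. We maximize

$$\mathcal J(\theta)=\mathrm E_{\mathbf s}\log\mathcal N(Y;0,K_{\mathbf s}+\tau^2I)-\sum_q\mathrm{KL}\big(\mathcal N(\mu_q,\mathrm{diag}\,\sigma_q^2)\,\|\,\mathcal N(0,B^4I)\big)-ML^2.\tag{6}$$

The first two terms are the SVSS objective with a wide prior. The last term selects the budget.

A parameter defines two predictors. The first, $f_\theta^{\rm ss}$, averages the posterior mean of the sampled kernel over the spectral points. The second, $f_\theta^{\rm ex}$, is the posterior mean of the exact SM kernel. We measure their in-sample error, their test error in the interior, and the cost by

$$\mathcal E(\theta)=\frac MN+\sum_{g\in\{f_\theta^{\rm ss},f_\theta^{\rm ex}\}}\Big(\|g-f\|_N^2+\|\chi(g-f)\|_2^2\Big).$$

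Let $\Delta(\theta)=-2\mathcal J(\theta)-N\log2\pi-\|\varepsilon\|^2$. The shift does not depend on $\theta$, so maximizing $\mathcal J$ minimizes $\Delta$.

**Proposition 3.1.** *With high probability, every $\theta\in\bigcup_{Q'}\Theta_{Q'}$ satisfies*
$$\mathcal E(\theta)\lessapprox\frac{1+\max\{\Delta(\theta),0\}}{N}.$$
See Appendix B.2 for a proof.

Thus a large objective cannot be obtained by overfitting. The next theorem shows that a large enough objective is available.

**Theorem 3.2.** *With high probability, every $\theta\in\Theta_Q$ with $\mathcal J(\theta)\ge\sup_{\Theta_Q}\mathcal J-1$ satisfies*
$$\mathcal E(\theta)\lessapprox O_Q.$$
*In particular, $M\lessapprox NO_Q$.* See Appendix B.4 for a proof.

No smoothness is assumed, and $f$ need not be drawn from a GP. Whenever the oracle converges at a polynomial rate, $M$ is polynomially smaller than $N$.

**Comparison with other training methods.** A kernel chosen after seeing the noise could in principle beat (3). The gain is limited.

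**Theorem 3.3.** *With high probability, simultaneously for all $p\in\mathcal S_Q$,*
$$O_Q\lesssim\|f_p-f\|_N^2+\frac LN\min\{Q,\,1+\operatorname{tr}A\}.$$
See Appendix B.5 for a proof.

Since the bound is simultaneous, it covers exact marginal likelihood, cross-validation and any other rule that returns an element of $\mathcal S_Q$. The quantity $\operatorname{tr}A/N$ is the mean posterior variance at the inputs, in units of $\tau^2$.

### 3.2. The Oracle Error on the Frequency Domain

A *box* is an axis-parallel box in $\mathbb R^D$ with all sides at least one. For a nonempty family $U=(U_q)$ of boxes, let $V(U)=\sum_q\operatorname{vol}U_q$, and let $\pm U$ be the union of the boxes and their reflections in the origin. Define

$$R_Q(F)=\inf_{U\text{ with at most }Q\text{ boxes}}\Big\{\frac{V(U)}N+\int_{\mathbb R^D\setminus\pm U}|\widehat F(s)|^2ds\Big\}.\tag{7}$$

**Theorem 3.4.** *With high probability, $R_Q(\chi f)\lessapprox O_Q$. Conversely, let $F$ be a real, nonrandom extension of $f$ to $\mathbb R^D$ with $\|F\|_2$ at most a fixed constant and*
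$$\int_{|s|_\infty>B/2}|\widehat F(s)|^2ds\le1/N.\tag{8}$$
*Then, with high probability, $O_Q\lessapprox R_Q(F)$.* See Appendix B.6 for a proof.

If $\chi f=f$ and $f$ satisfies (8), the two bounds coincide. The weights, the Gaussian tails and the overlap of components then offer at most a polylogarithmic gain over choosing $Q$ boxes.

### 3.3. A Strategy for Initialization

The objective (6) is not concave, and Theorem 3.2 concerns its global maximum. A logarithmic increase in the number of components removes the need to find it. Algorithm 1 in Appendix A thresholds the periodogram and covers the remaining energy greedily by boxes.

**Theorem 3.5.** *Algorithm 1 uses $N^{O(bD)}$ real arithmetic operations and function evaluations, and returns a parameter $\theta_0$ with at most $5QL$ components. If $\chi f=f$, then with high probability every $\theta\in\bigcup_{Q'}\Theta_{Q'}$ with $\mathcal J(\theta)\ge\mathcal J(\theta_0)$ satisfies $\mathcal E(\theta)\lessapprox O_Q$.*

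*For general $f$, replace $y_n$ by $\chi(x_n)y_n+\sqrt{1-\chi(x_n)^2}\,\xi_n$, with independent standard normal $\xi_n$. The same conclusion then holds with $\chi f$ in place of $f$ in $\mathcal E$, where $O_Q$ is still the oracle error of $f$.* See Appendix B.7 for a proof.

Any later training that does not lower the objective keeps this guarantee.

## 4. Related Work

**Spectral Mixture (SM) Kernel.** The closest result we know is due to Meyer & Musco (2020). They bound the number of actively chosen samples needed to tune a one-dimensional SM kernel under adversarial noise. Their benchmark is the smallest RKHS norm of the target, and they use exact kernel matrices. We share their use of a parameter net and dyadic bandwidths. Our benchmark is the actual error of the best kernel. We treat sampled spectral points and several dimensions, and we obtain lower bounds for each target and each $Q$.

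**Stationary Kernel Approximation and Its Inference.** Random Fourier features (Rahimi & Recht, 2007) underlie the methods of Lázaro-Gredilla et al. (2010), Gal & Turner (2015), Yang et al. (2015) and Jung et al. (2022). The feature bounds of Avron et al. (2017), Bach (2017) and Rudi & Rosasco (2017) concern a given kernel. Potapczynski et al. (2021) show that random features bias both terms of the log marginal likelihood. Theorem 3.2 bounds the effect on prediction without removing that bias. Nieman & Szabó (2025) prove oracle rates for variational GP mixtures based on inducing variables.

**Lower Bounds for GP Regression.** Castillo (2008), Giordano et al. (2022) and Agapiou & Wang (2024) prove lower bounds for Gaussian priors whose kernel does not depend on the data. Theorems 3.3 and 3.4 allow any dependence on the data within $\mathcal S_Q$. Without the limit on $Q$, (7) is an analogue of the ideal projection risk of Donoho & Johnstone (1994).

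**Borrowed Tools.** We use restricted isometries for random Fourier samples (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013) and a determinantal formula for ridge smoothers (Dereziński et al., 2020). We also use local polynomial reproduction (Wendland, 2005), greedy budgeted coverage (Khuller et al., 1999) and complexity penalties (Barron et al., 1999).

## 5. Examples

Fix $\beta>0$ and $b\ge2+1/\beta$. Let $\mathcal H^\beta$ be the unit ball of the Hölder space $C^\beta(\mathbb R)$, and suppose $Q\le N^{1/(2\beta+1)}$. A class of targets has *rate* $r$ if, with high probability, each member has $O_Q\lessapprox r$ and some member has $r\lessapprox O_Q$. That member may depend on $N$ and $Q$, but not on the data.

By Theorem 3.2, SVSS attains the rates below. If $Q\le N^{1/(2\beta+1)-\delta}$ for a fixed $\delta>0$, Theorem 3.3 shows that no method of training over $\mathcal S_Q$ improves their in-sample order by more than logarithms. Both proofs are in Appendix B.8.

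### 5.1. Ridge Functions

**Proposition 5.1.** *Let $v$ be a fixed unit vector with exactly $d$ nonzero coordinates. The targets $f(x)=h(v\cdot x)$ with $h\in\mathcal H^\beta$ have rate*
$$(Q^{d-1}N)^{-2\beta/(2\beta+d)}.$$

If $v$ is a coordinate axis, one component gives the one-dimensional rate. After a generic rotation, any bounded number of components gives only the rate for arbitrary $\beta$-smooth functions of $D$ variables. For $d\ge2$, recovering the one-dimensional rate takes about $N^{1/(2\beta+1)}$ components.

### 5.2. Periodic Patterns

**Proposition 5.2.** *Let $D=1$ and $\omega=N^\gamma$ with fixed $0<\gamma<1$. The targets $f(x)=h(\omega x)$ with $h\in\mathcal H^\beta$ of period one have rate*
$$\min\big\{Q^{-2\beta},\ (\omega/N)^{2\beta/(2\beta+1)}\big\}.$$

Extra components therefore give no polynomial gain on this class until $Q$ exceeds $(N/\omega)^{1/(2\beta+1)}$. Beyond that point it is best to spend one component on each harmonic.

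## 6. Conclusion

In fixed dimension and up to logarithms, sampling the spectral points costs no accuracy relative to the best SM kernel with the same number of components. The binding constraint is the number of axis-parallel components, and (7) measures its effect on each target.

## References

Agapiou, S. and Wang, S. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 2024.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

Barron, A., Birgé, L., and Massart, P. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 1999.

Castillo, I. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2008.

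Dereziński, M., Khanna, R., and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

Donoho, D. L. and Johnstone, I. M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Gal, Y. and Turner, R. Improving the Gaussian process sparse spectrum approximation by representing uncertainty in frequency inputs. *ICML*, 2015.

Giordano, M., Ray, K., and Schmidt-Hieber, J. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

Jung, Y., Song, K., and Park, J. Efficient approximate inference for stationary kernel on frequency domain. *ICML*, 2022.

Khuller, S., Moss, A., and Naor, J. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.

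Lázaro-Gredilla, M., Quiñonero-Candela, J., Rasmussen, C. E., and Figueiras-Vidal, A. R. Sparse spectrum Gaussian process regression. *JMLR*, 2010.

Meyer, R. A. and Musco, C. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.

Nieman, D. and Szabó, B. Adaptive sparse variational approximations for Gaussian process regression. arXiv:2504.03321, 2025.

Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., and Cunningham, J. P. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *NeurIPS*, 2017.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

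Wilson, A. G. and Adams, R. P. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

Yang, Z., Wilson, A. G., Smola, A., and Song, L. A la carte: Learning fast kernels. *AISTATS*, 2015.

---

# Supplementary Material

## A. Algorithm

Write $e_s(x)=e^{2\pi is\cdot x}$. The *cells* are the cubes $C_j=j+[-\frac12,\frac12)^D$ for $j\in\mathbb Z^D$.

For a family of boxes $U$, define the parameter $\theta(U)$ as follows. The mean $\mu_q$ is the centre of $U_q$, and $\sigma_q$ is its vector of side lengths. Further,

$$m_q=\lceil L^{2D+2}\operatorname{vol}U_q\rceil,\qquad w_q=B^4Nm_q/\sqrt{G_q},\qquad\tau^2=1,\qquad M'=\sum_qm_q.$$

Rule (4) returns exactly these $m_q$.

**Algorithm 1 (initialization).**

1. For $j\in\Gamma:=\mathbb Z^D\cap[-B^2,B^2]^D$, compute $\tilde\phi_j=N^{-1}\sum_ny_ne_{-j}(x_n)$. Give $j$ the energy $|\tilde\phi_j|^2$ if $|\tilde\phi_j|>L/\sqrt N$, and zero otherwise.
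2. For each power of two $V_0\le N/L^{6D+11}$, run the following greedy search.
   - The candidates are the boxes of volume at most $V_0$ formed by cells with indices in $\Gamma$. A box has price $1/Q+\operatorname{vol}/V_0$.
   - Repeatedly add the candidate that, together with its reflection, covers the most new energy per unit price.
   - Stop once the total price is at least $4L$. Let $u(V_0)$ be the energy left uncovered.
3. Let $U$ be the family obtained for the $V_0$ that minimizes $V_0/N+u(V_0)$. Return $\theta_0=\theta(U)$.

## B. Proofs

### B.1. Auxiliary Lemmas

Put $B_*=B^{20}$, $\Lambda=\mathbb Z^D\cap[-2B_*,2B_*]^D$ and $\ell=\lceil L\rceil$. A quantity is *negligible* if it is $O(N^{-a})$ for every fixed $a$. For example, $e^{-cL^{3/2}}$ and $C^\ell/\ell!$ are negligible.

A symmetric measure is *tame* if its mass is at most $B_*$ and its mass outside $[-B_*,B_*]^D$ is at most $N^{-2}$. The measures in $\mathcal S_Q$ are tame. So is the normalized exact measure of any $\theta$, whose mass is at most $B^8$. The normalized sampled measure is tame except with negligible probability over $\mathbf s$.

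If $g=\int e_s\,\nu(ds)$, we call $\nu$ a *spectrum* of $g$ and write $|\nu|$ for its total variation.

We work on the high-probability event that $|\|\varepsilon\|^2-N|\le\sqrt{NL}$, that two inputs are at distance at least $1/2$, and that the following holds.

**Restricted isometry** (Foucart & Rauhut, 2013, Theorem 12.31, applied to $(e_j)_{j\in\Lambda}$). *Let $s_0=\lfloor cN/L^4\rfloor$. With high probability, every combination $h$ of at most $s_0$ of the functions $e_j$, $j\in\Lambda$, satisfies*
$$\big|\|h\|_N^2-\|h\|_{L^2(\Omega)}^2\big|\le\tfrac1{10}\|h\|_{L^2(\Omega)}^2.\tag{9}$$

**Lemma B.1 (noise).** *With high probability, every tame $p$ satisfies the following, with $\kappa=CL(1+\operatorname{tr}A)$:*
$$\varepsilon^TA\varepsilon\le\kappa,\qquad\tfrac12f^T(I-A)f-\kappa\le Y^T(I-A)Y-\|\varepsilon\|^2\le2f^T(I-A)f+\kappa.$$

*Proof.* Discard the mass outside $[-B_*,B_*]^D$ and round frequencies to a grid of mesh $B_*^{-3}$. This changes $K$, and hence $A$, by at most $2/N$ in operator norm. Each quadratic form and trace in the statement changes by $O(1)$. We may therefore assume $K=\Phi\Phi^T$, where the columns of $\Phi$ are multiples of vectors from a dictionary of $N^{O(1)}$ sines and cosines that does not depend on $p$.

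Let $P_S$ project onto the span of a subset $S$ of the dictionary. Condition on the inputs. Gaussian tail bounds and a union bound give, for all $S$,
$$\|P_S\varepsilon\|^2\lesssim L(1+|S|),\qquad|\langle\varepsilon,(I-P_S)f\rangle|^2\lesssim L(1+|S|)\,\|(I-P_S)f\|^2.$$
Expanding $\|(I-P_S)Y\|^2$ proves the lemma with $P_S$ in place of $A$ and $|S|$ in place of $\operatorname{tr}A$.

Now draw $S$ with probability $\det(\Phi_S^T\Phi_S)/\det(I+K)$. Expansion in principal minors gives, for every vector $y$,
$$\sum_S\det(\Phi_S^T\Phi_S)\|(I-P_S)y\|^2=\det(I+K+yy^T)-\det(I+K)=\det(I+K)\,y^T(I-A)y.$$
Thus $\mathrm EP_S=A$, and taking traces gives $\mathrm E|S|=\operatorname{tr}A$. Averaging over $S$ finishes the proof. ∎

**Lemma B.2 (empirical and population norms).** *The following hold with high probability.*

*(a) Let $G$ be nonrandom with $|G|\le1$. Every combination $h$ of $k\le s_0/2$ of the $e_j$, $j\in\Lambda$, satisfies, with $L^2$ norms on $\Omega$,*
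$$\big|\|G-h\|_N^2-\|G-h\|_2^2\big|\le\tfrac34\|G-h\|_2^2+CL^2(k+1)/N.$$

*(b) Let $g$ have a spectrum $\nu$ with $|\nu|\le B_*$, supported on $k\le N/L^{3D+5}$ cells that meet $[-B_*,B_*]^D$. Let $Z$ be the set of points within sup-distance $L^3$ of those cells. Then $\int_{Z^c}|\widehat{\chi g}|^2$ and $\sum_{j\in\mathbb Z^D\setminus Z}|\widehat{\chi g}(j)|$ are negligible, and*
$$\|\chi(f-g)\|_2^2\lessapprox\|f-g\|_N^2+(k+1)/N.$$

*Proof.* (a) Let $h_k$ be a best $k$-term approximation of $G$ from $(e_j)_{j\in\Lambda}$, and put $r=G-h_k$. Then $\|r\|_2\le1$ and $\|r\|_\infty\le1+\sqrt k$. Bernstein's inequality and a union bound over $k\le N$ and $j\in\Lambda$ give
$$\big|\|r\|_N^2-\|r\|_2^2\big|\le\tfrac1{10}\|r\|_2^2+\frac{CL(k+1)}N,\qquad\big|\langle r,e_j\rangle_N-\langle r,e_j\rangle_2\big|\le\frac{CL}{\sqrt N}.$$

Put $E=\|G-h\|_2$ and $u=h-h_k$. Then $\|r\|_2\le E$ and $\|u\|_2\le2E$. The function $u$ has at most $2k$ coefficients, whose absolute values sum to at most $\sqrt{2k}\|u\|_2$. Expand $\|r-u\|^2$ in both norms and use (9). The difference is at most
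$$\tfrac12E^2+CL\sqrt{k/N}\,E+CL(k+1)/N,$$
which implies (a).

(b) We have $|\widehat{\chi g}(t)|\le\int|\widehat\chi(t-s)|\,d|\nu|(s)$, so both tails are negligible. The Fourier coefficients of $\chi g$ on $\Omega$ are $\widehat{\chi g}(j)$. Hence $h=\sum_{j\in Z\cap\mathbb Z^D}\widehat{\chi g}(j)e_j$ differs negligibly from $\chi g$, uniformly on $\Omega$. It has $O(kL^{3D})\le s_0/2$ terms, all in $\Lambda$. Apply (a) to $G=\chi f$. ∎

**Lemma B.3 (dimension count).** *Let $p$ be of the form (2), with mass at most $B^8$ and $|\mu_{ql}|,\sigma_{ql}\le B^2$. Put $V=\sum_q\prod_l\max\{1,\sigma_{ql}\}$. Then $p$ has negligible mass outside $O(L^DV)$ cells meeting $[-B_*,B_*]^D$, and $\operatorname{tr}A\lessapprox V$.*

*Proof.* Take the cells that meet one of the sets $\pm\prod_l[\mu_{ql}-L\sigma_{ql},\mu_{ql}+L\sigma_{ql}]$. Gaussian tails give the first claim.

Let $P$ project onto the span of the vectors $x^\gamma e_j$, where $C_j$ is one of these cells and $x^\gamma$ is a monomial of degree at most $\ell$. For $s\in C_j$, Taylor expansion of $e_{s-j}$ shows that $\|(I-P)e_s\|$ is negligible. Since $K=\int e_se_s^*\,p(ds)$, we get $\operatorname{tr}((I-P)K)\le1$. Finally, $A\preceq I$ and $A\preceq K$ give $\operatorname{tr}A\le\operatorname{rank}P+1$. ∎

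### B.2. Proof for Proposition 3.1

Write $\Delta_+=\max\{\Delta(\theta),0\}$, and let $A_{\mathbf s}$ be the smoother of the sampled kernel. Then $\operatorname{tr}A_{\mathbf s}\le2M$. The exact smoother has $\operatorname{tr}A\lessapprox M$, by Lemma B.3 and the floor in (5). All quantities below are polynomially bounded, so draws of $\mathbf s$ that are not tame contribute negligibly.

**In-sample error and cost.** If $\Delta_+>N/2$, use $M\le N$ and $\|A'Y-f\|^2\lesssim N$, which holds for any $0\preceq A'\preceq I$.

Otherwise, put $W=\mathrm E_{\mathbf s}Y^T(I-A_{\mathbf s})Y$. In $-2\mathcal J$, drop the nonnegative terms $\log\det(I+K_{\mathbf s}/\tau^2)$ and KL. Minimizing $N\log\tau^2+W/\tau^2$ over $\tau^2$ gives
$$N\log(W/N)+N+2ML^2\le\|\varepsilon\|^2+\Delta_+.$$
Hence $W\le Ne^u$, where
$$u=\zeta+\frac{\Delta_+-2ML^2}N\le1,\qquad\zeta=\frac{\|\varepsilon\|^2}N-1.$$
We have $e^u\le1+u+u^2$ for $u\le1$. Also $N\zeta^2\le L$ and $12ML^2\le N$. Therefore
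$$W-\|\varepsilon\|^2\le3\Delta_++3L-ML^2.$$
Lemma B.1, with $\kappa\lesssim LM$, now yields
$$\mathrm E_{\mathbf s}f^T(I-A_{\mathbf s})f+ML^2\lesssim\Delta_++L.\tag{10}$$

The sampled Gram matrix is unbiased and matrix inversion is operator convex. So $f^T(I-A)f\le\mathrm E_{\mathbf s}f^T(I-A_{\mathbf s})f$. For either smoother $A'$,
$$\|A'Y-f\|^2\le2f^T(I-A')f+2\varepsilon^TA'\varepsilon.$$
By (10) and Lemma B.1, both $\|AY-f\|^2$ and $\mathrm E_{\mathbf s}\|A_{\mathbf s}Y-f\|^2$ are $\lessapprox1+\Delta_+$.

**Test error.** For a normalized measure $p$, the posterior mean has spectrum $(e_s^*\alpha)\,p(ds)$, where $\alpha=(I-A)Y$. Since $\|\alpha\|_1\lesssim N$, its total variation is at most $B_*$.

For a sampled kernel this spectrum occupies at most $2M$ cells. For the exact kernel it occupies $O(L^DM)$ cells up to a negligible remainder. The cap in (5) lets us apply Lemma B.2(b) in both cases. Jensen's inequality handles the average over $\mathbf s$. ∎

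### B.3. The Boxes of the Oracle

For a tame $p$, define
$$a_j=Np(C_j),\qquad H=\{j:a_j>1\},\qquad S=\sum_{j\in\Lambda}\min\{a_j,1\}^2.$$
Here $a_j$ is a cell mass, unrelated to (4). We call the cells indexed by $H$ *heavy*. Tameness gives $H\subset\Lambda$.

**Lemma B.4 (heavy cells).** *Suppose $p$ is tame and $\operatorname{tr}A^2\le N/L^9$. Then $|H|\le S\lesssim\operatorname{tr}A^2$. Moreover, some $g$ has a spectrum on the heavy cells, of total variation at most $Np(\mathbb R^D)$, and satisfies $\|f-g\|\lesssim\|(I-A)f\|$.*

*Proof.* Fix $y\in\mathbb C^N$ and put $z_j=\sup_{s\in C_j}|e_s^*y|$. Taylor expansion of $e_{s-j}$ gives
$$z_j\le\sum_\gamma\frac{\pi^{|\gamma|}}{\gamma!}\,|e_j^*(x^\gamma y)|.$$
By (9), duality and Minkowski's inequality, the sum of $z_j^2$ over any $s_0$ indices in $\Lambda$ is $\lesssim N\|y\|^2$.

Let $p'\le p$ be a measure, not necessarily symmetric, on the cells of $\Lambda$. Suppose its values $a'_j=Np'(C_j)$ satisfy $a_j'\le1$ and $\sum_ja'_j\le s_0$. Then $K'=\int e_se_s^*\,p'(ds)$ obeys
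$$y^*K'y\le\frac1N\sum_ja'_jz_j^2\lesssim\|y\|^2.\tag{11}$$
Since $K\succeq K'$, monotonicity of eigenvalues and (11) give $\operatorname{tr}A^2\gtrsim\operatorname{tr}K'^2$.

Suppose $\sum_{j\in\Lambda}\min\{a_j,1\}>s_0$. Then we can choose $p'$ with $\operatorname{tr}K'=s_0$. This gives $\operatorname{tr}A^2\gtrsim s_0^2/N\gtrsim N/L^8$, a contradiction. So we may take $a'_j=\min\{a_j,1\}$.

Split each cell into subcubes of side $1/(8D)$. For $s,t$ in one subcube, $|e_s^*e_t|^2\ge N^2/2$. By Cauchy–Schwarz over the subcubes of each cell,
$$\operatorname{tr}K'^2=\iint|e_s^*e_t|^2\,p'(ds)\,p'(dt)\gtrsim\sum_ja_j'^2=S.$$

Finally, write $K=K_H+K_0$, where $K_H$ comes from the heavy cells. By (11) and tameness, $K_0$ has bounded operator norm. Put $\alpha=(I-A)f$, so that $f=\alpha+K\alpha$ and $\|\alpha\|_1\le N$. Let $g$ have spectrum $(e_s^*\alpha)\,p(ds)$ restricted to the heavy cells. At the inputs $g=K_H\alpha$, so $f-g=(I+K_0)\alpha$. ∎

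The next lemma is where the diagonal covariances matter. They allow only polylogarithmically many shapes, so overlapping components cannot produce a heavy set that is hard to cover.

**Lemma B.5 (covering).** *If $p\in\mathcal S_Q$, then the heavy cells lie in $\pm U$ for a family $U$ of at most $Q$ boxes in $[-CLB,CLB]^D$ with $V(U)\lessapprox1+S$.*

*Proof.* Round each $\max\{1,\sigma_{ql}\}$ up to a power of two. This assigns one of $O(L^D)$ shapes to each component. For each shape, fix a tiling of $\mathbb R^D$ by boxes of that shape that are unions of cells. Assign component $q$ to the tile of its shape that contains $\mu_q$.

Let $W_T$ be the total weight assigned to a tile $T$, and put $\lambda_T=NW_T/\operatorname{vol}T$. Write $tT$ for the concentric dilation of $T$ by the factor $t$.

A Gaussian assigned to $T$ gives each cell probability at most $2^D/\operatorname{vol}T$, and it has negligible mass outside $LT$. Hence
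$$a_j\le\tfrac12+2^D\sum_{T:\ C_j\text{ meets }\pm LT}\lambda_T.$$
The sum has $O(L^{2D})$ terms. Every heavy cell therefore meets $\pm LT$ for some tile with $\lambda_T\ge\eta:=cL^{-2D}$. There are at most $Q$ such tiles. Let $U$ consist of their dilations $(L+2)T$, or of one unit box at the origin if there are none.

It remains to bound the volume. For such a tile $T$, its Gaussians put mass at least $cW_T$ on $3T$. They put at most $2^DW_T/\operatorname{vol}T$ on each of the $3^D\operatorname{vol}T$ cells of $3T$. So at least $c\operatorname{vol}T$ of these cells have $a_j\ge c\eta$.

Each cell belongs to $O(L^D)$ of the sets $3T$. Summing over the selected tiles gives
$$\sum_T\operatorname{vol}T\lesssim L^D\,\#\{j\in\Lambda:a_j\ge c\eta\}\lesssim L^D\eta^{-2}S.\qquad∎$$

**Lemma B.6.** *There is a constant $C_1$ such that the following holds with high probability. If $O_Q\le L^{-C_1}$, there is a family $U^*$ of at most $Q$ boxes, formed by cells with indices in $\Gamma$, with these properties.*

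1. *$V(U^*)\lessapprox NO_Q$ and $V(U^*)\le N/L^{6D+12}$.*
2. *Some $g$ with a spectrum on $\pm U^*$, of total variation at most $B^2$, has $\|f-g\|_N^2\lesssim O_Q$.*
3. *Both $\int_{\mathbb R^D\setminus\pm U^*}|\widehat{\chi f}|^2$ and $\sum_{j\in\mathbb Z^D\setminus\pm U^*}|\widehat{\chi f}(j)|^2$ are $\lessapprox O_Q$.*

*Proof.* Choose $p\in\mathcal S_Q$ attaining (3) within a factor of two. Lemma B.4 gives $g$, and Lemma B.5 gives the boxes. Thicken each box by $L^3$ and enlarge it to a union of cells. All sides are at least one, so volumes grow by a factor $O(L^{3D})$. Properties 1 and 2 follow when $C_1$ is large.

Lemma B.2(b), with $k=|H|\lesssim NO_Q$, gives $\|\chi(f-g)\|_2^2\lessapprox O_Q$. It also shows that both tails of $\widehat{\chi g}$ outside $\pm U^*$ are negligible. Property 3 follows from Plancherel's identity on $\mathbb R^D$ and Parseval's identity on $\Omega$. ∎

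### B.4. Proof for Theorem 3.2

**Lemma B.7 (sampling).** *With high probability, the following holds for every family $U$ of boxes with centres in $[-B^2,B^2]^D$ and $V(U)\le N/L^{6D+9}$. The parameter $\theta(U)$ satisfies the constraints of Section 3.1. For every $g$ with a spectrum on $\pm U$ of total variation at most $B^2$,*
$$\Delta(\theta(U))\lessapprox\|f-g\|^2+V(U).$$

*Proof.* **Constraints.** Clearly $G_q\le N^2$. For $Z\sim\mathcal N(a,t)$,
$$2\operatorname{Var}\cos Z=(1-e^{-t})(1-e^{-t}\cos2a)\ge(1-e^{-t})^2.$$
All $\sigma_{ql}$ are at least one, and two inputs are at distance at least $1/2$. Hence $G_q\ge1/2$. It follows that $B^4m_q\le w_q\le B^6$. The other constraints are immediate.

**Density of the spectral points.** Put $\delta=1/(8D\ell^2)$. Divide each $U_q$ into congruent sub-boxes with sides in $[\delta/2,\delta]$. The sampling density on $U_q$ is at least $c/\operatorname{vol}U_q$. So a given sub-box receives no point with probability at most $e^{-cL^2}$. Except with negligible probability, every sub-box receives a point. Assume this is so.

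**Reproduction of frequencies.** Let $s\in U_q$, and choose a unit cube $I\subset U_q$ containing $s$. Every point of $I$ is within sup-distance $2\delta$ of a sampled point in $I$.

For a polynomial $P$ of degree at most $\ell$, Markov's inequality gives $|\partial_lP|\le2\ell^2\sup_I|P|$ on $I$. Consequently
$$\sup_I|P|\le2\max_{s_i\in I}|P(s_i)|.$$
By Hahn–Banach, there are real $c_i$ with $\sum_i|c_i|\le2$ and $P(s)=\sum_ic_iP(s_i)$ for all such $P$. Apply this to the Taylor polynomial at $s$ of $t\mapsto e_t(x)$. It shows that $e_s-\sum_ic_ie_{s_i}$ is negligible uniformly on $\Omega$.

Taking real parts moves the spectrum of $g$ from $-U$ to $U$. By convexity, $\operatorname{Re}g$ is then negligibly close on $\Omega$ to a function $\operatorname{Re}\sum_iz_ie_{s_i}$ with $\sum_i|z_i|\le2B^2$.

**The objective.** The ridge penalty of this function under the sampled kernel is at most $B^{-4}\sum_i|z_i|^2\le4$. The quantity $f^T(I-A_{\mathbf s})f$ is the minimum of squared residual plus ridge penalty, and it never exceeds $N$. Hence
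$$\mathrm E_{\mathbf s}f^T(I-A_{\mathbf s})f\lesssim\|f-g\|^2+1.$$
Lemma B.1 gives
$$\mathrm E_{\mathbf s}Y^T(I-A_{\mathbf s})Y-\|\varepsilon\|^2\lesssim\|f-g\|^2+ML.$$
Also $\log\det(I+K_{\mathbf s})\le2M\log(1+\operatorname{tr}K_{\mathbf s})\lesssim ML$, and each KL term is $O(L)$. Thus $\Delta(\theta(U))\lesssim\|f-g\|^2+ML^2$, and $M\lessapprox V(U)$. ∎

*Proof of Theorem 3.2.* If $O_Q\le L^{-C_1}$, apply Lemma B.7 to $U^*$ and $g$ from Lemma B.6. Otherwise, apply it to one unit box and $g=0$. In both cases $\inf_{\Theta_Q}\Delta\lessapprox NO_Q$. Since $NO_Q\ge1$, Proposition 3.1 completes the proof. ∎

### B.5. Proof for Theorem 3.3

Since $(I-A)f=A\varepsilon-(AY-f)$ and $A^2\preceq A$, Lemma B.1 gives
$$NO_Q\le1+\|(I-A)f\|^2+\operatorname{tr}A^2\lesssim\|AY-f\|^2+L(1+\operatorname{tr}A).$$

For the bound involving $Q$, note that each entry of $K$ has partial derivatives $O(B)$ in the parameters. A net of mesh $B^{-4}$ inside $\mathcal S_Q$ therefore has $e^{O(QL)}$ elements and approximates every $A$ within $N^{-2}$ in operator norm.

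Condition on the inputs and fix a net point. The variable $\|AY-f\|$ is a 1-Lipschitz function of $\varepsilon$, and its second moment is at least $NO_Q-1$. Its variance is at most one, by the Gaussian Poincaré inequality. Gaussian concentration therefore gives
$$\|AY-f\|\ge\sqrt{NO_Q-1}-1-t$$
with probability at least $1-e^{-t^2/2}$. Take $t^2=CQL$ and a union bound over the net. Passing from the net to $\mathcal S_Q$ changes $\|AY-f\|$ by $o(1)$. ∎

### B.6. Proof for Theorem 3.4

**Lower bound.** If $O_Q\le L^{-C_1}$, use properties 1 and 3 of Lemma B.6. Otherwise the claim follows from $R_Q(\chi f)\le2$.

**Upper bound.** Choose $U$ with cost at most $2R_Q(F)$ in (7). Since $R_Q(F)\lesssim1$, all side lengths are $O(N)$. Remove the boxes that miss $[-B/2,B/2]^D$, and use a unit box at the origin if none remain. By (8) and $R_Q(F)\ge1/N$, the cost is still $O(R_Q(F))$.

Let $p$ have one component per box, with mean at its centre, standard deviations equal to its sides, and weight equal to its volume. Then $p\in\mathcal S_Q$, and its density is at least $c$ on $\pm U$. Lemma B.3 gives $\operatorname{tr}A^2\le\operatorname{tr}A\lessapprox V(U)$.

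Let $F_U$ have Fourier transform $\widehat F\,\mathbf 1_{\pm U}$. Its squared RKHS norm is at most $\int_{\pm U}|\widehat F|^2/p\lesssim1$. Therefore
$$\|(I-A)f\|^2\le f^T(I-A)f\le\|f-F_U\|^2+C.$$
By Markov's inequality and Plancherel's identity, $\|f-F_U\|_N^2\lesssim LR_Q(F)$ with probability at least $1-1/L$. Substituting into (3) proves the claim. ∎

### B.7. Proof for Theorem 3.5

There are $N^{O(bD)}$ candidate boxes, each of price at most two. Each search thus ends with total price at most $5L$. It selects at most $5QL$ boxes, of total volume at most $5LV_0\le N/L^{6D+9}$. This proves the claims about size and running time.

In both cases of the theorem, the responses used are $G(x_n)$ plus i.i.d. standard normal noise, where $G=\chi f$. We apply Proposition 3.1 and Lemma B.7 with regression function $G$. It suffices to show $\Delta(\theta_0)\lessapprox NO_Q$. If $O_Q>L^{-C_1}$, this follows from Lemma B.7 with $g=0$. Otherwise let $U^*$ be as in Lemma B.6.

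**Estimated coefficients.** Put $\phi_j=\widehat G(j)$ and $t=L/\sqrt N$. Sub-Gaussian tails and a union bound give $|\tilde\phi_j-\phi_j|\le t/2$ for all $j\in\Gamma$, with high probability. Hence:

- if $j\in\Gamma$ has zero energy, then $|\phi_j|\le3t/2$;
- otherwise $\frac12|\tilde\phi_j|\le|\phi_j|\le\frac32|\tilde\phi_j|$.

The total energy is thus at most $4$. By Lemma B.6, the energy $u^*$ outside $\pm U^*$ is $\lessapprox O_Q$.

**Greedy search.** Consider the power of two $V_0\in[V(U^*),2V(U^*))$. The boxes of $U^*$ are candidates, and their total price is at most two. If the uncovered energy is $u>u^*$, one of them covers at least $(u-u^*)/2$ new energy per unit price.

A greedy step of price $\rho$ therefore multiplies $\max\{u-u^*,0\}$ by at most $e^{-\rho/2}$. At the end, $u(V_0)\le u^*+4N^{-2}$. The family $U$ selected in Step 3, with uncovered energy $u$, consequently satisfies
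$$V(U)/N+u\lessapprox O_Q.$$

**True uncovered energy.** Split the indices outside $\pm U$ into three groups: those outside $\pm U^*$, those in $\pm U^*$ with zero energy, and the rest. This gives
$$\sum_{j\notin\pm U}|\phi_j|^2\le\sum_{j\notin\pm U^*}|\phi_j|^2+\tfrac92t^2V(U^*)+\tfrac94u\lessapprox O_Q.$$

The function $g=\sum_{j\in\pm U}\phi_je_j$ has at most $2V(U)$ terms, each with coefficient at most one in absolute value. Lemma B.2(a) gives $\|G-g\|_N^2\lessapprox O_Q$. Lemma B.7 then gives $\Delta(\theta_0)\lessapprox NO_Q$. ∎

### B.8. Proofs for Propositions 5.1 and 5.2

By Theorem 3.4 it suffices to bound $R_Q$.

**Upper bounds.** Let $F=\chi_1f$, where $f$ is given by its formula on all of $\mathbb R^D$. Here $\chi_1$ is a fixed compactly supported cutoff, equal to one on $\Omega$, with the same Fourier decay as $\chi$. Up to a negligible $L^2$ error, $\chi_1$ has frequencies in $[-L^3,L^3]^D$.

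By Jackson's theorem, each $h\in\mathcal H^\beta$ is uniformly within $O(\lambda^{-\beta})$ of a bounded function $h_\lambda$ with frequencies in $[-\lambda,\lambda]$. This function is periodic if $h$ is. So $\widehat F$ has energy $O(\lambda^{-2\beta}+N^{-2})$ outside the $L^3$-neighbourhood of the frequencies of $h_\lambda(v\cdot x)$, or of $h_\lambda(\omega x)$. Taking $\lambda=B/4$, or $\lambda=B/(4\omega)$, verifies (8).

For ridge functions, take $\lambda=(Q^{d-1}N)^{1/(2\beta+d)}$, which is at least $Q$. Cut the segment $\{av:|a|\le\lambda\}$ into $Q$ equal pieces and enclose the neighbourhood of each in a box. The total volume is $\lessapprox Q(\lambda/Q)^d=N\lambda^{-2\beta}$. Hence $R_Q(F)\lessapprox\lambda^{-2\beta}$.

For periodic patterns there are two options. One box around each of $0,\omega,\dots,(Q-1)\omega$ gives $R_Q(F)\lessapprox Q/N+Q^{-2\beta}\lesssim Q^{-2\beta}$. A single box with $\lambda=(N/\omega)^{1/(2\beta+1)}$ gives $R_Q(F)\lessapprox(\omega/N)^{2\beta/(2\beta+1)}$.

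**Lower bound for ridge functions.** Keep $\lambda=(Q^{d-1}N)^{1/(2\beta+d)}$. Let $h(t)=c\lambda^{-\beta}\cos(\lambda t^2)$ on $[-\sqrt D,\sqrt D]$, cut off smoothly outside. For small $c$ we have $h\in\mathcal H^\beta$ and $\|\chi f\|_2^2\gtrsim\lambda^{-2\beta}$.

Write $s=av+s'$ with $s'\perp v$. Take the Fourier transform first across $v^\perp$, then apply van der Corput's second-derivative estimate along $v$. This gives
$$|\widehat{\chi f}(s)|^2\lesssim\lambda^{-2\beta-1}(1+|s'|)^{-2D}.$$

A line parallel to $v$ meets a box $U_q$ in a segment of length $O((\operatorname{vol}U_q)^{1/d})$. Indeed, this length is bounded by a constant times the shortest of $d$ sides, and all other sides are at least one. By Hölder's inequality, the energy in $\pm U$ is
$$\lesssim\lambda^{-2\beta-1}Q^{1-1/d}\,V(U)^{1/d}.$$
So either $V(U)\gtrsim\lambda^d/Q^{d-1}=N\lambda^{-2\beta}$, or half of the energy is uncovered. In both cases the cost in (7) is $\gtrsim\lambda^{-2\beta}$.

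**Lower bound for periodic patterns.** Let $J=\lceil16\max\{Q,(N/\omega)^{1/(2\beta+1)}\}\rceil$ and
$$h(t)=cJ^{-\beta-1/2}\sum_{k=J+1}^{2J}\pm\cos(2\pi kt),$$
with Rudin–Shapiro signs, for which the sum is uniformly $O(\sqrt J)$. Bernstein's inequality for trigonometric polynomials gives $h\in\mathcal H^\beta$ for small $c$.

By the decay of $\widehat\chi$, the transform $\widehat{\chi f}$ has energy $\gtrsim J^{-2\beta-1}$ in each of the $J$ intervals $|s-k\omega|<\omega/2$. The set $\pm U$ meets at most $2V(U)/\omega+4Q$ of them. Either $V(U)\ge J\omega/8$, or at least $J/2$ intervals are missed. Since $J\omega/N\ge J^{-2\beta}$, both cases give cost $\gtrsim J^{-2\beta}$, which is of the stated order. ∎

## C. Limitations

- The dimension is fixed, and the powers of $\log N$ grow with it. The bounds are not numerically informative for inputs with tens of coordinates at practical sample sizes.
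- The oracle and the lower bounds use in-sample error. The upper bounds also cover test error in the interior, but not at the boundary or under extrapolation.
- We analyze the expected ELBO with a wide prior, the constraints (5) and a budget penalty. We do not prove convergence of stochastic or natural gradient updates.
- The guarantee with exactly $Q$ components requires a near-global maximizer. The polynomial-time guarantee uses up to $5Q\log N$ components, and its running-time exponent grows with $b$ and $D$.
- Lemma B.5 relies on diagonal covariances. We make no claim about mixtures with full covariance matrices.
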